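# Randomized Selfish KL-UCB Has Nearly Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-player bandits without collision sensing. In each round, $M$ players choose among $K>M$ arms, players who choose the same arm receive nothing, and each player sees only its own reward. Trinh and Combes (2021) proposed that every player run its own randomly perturbed KL-UCB, and conjectured that the regret is logarithmic.

We disprove the conjecture on *every* Bernoulli instance with distinct means in $(0,1)$. The expected regret is at least $T\exp(-O(\sqrt{\log T}(\log\log T)^2))=T^{1-o(1)}$. The proof builds on the observation of Yang et al. (2021) that a learner's UCB indices follow one falling level, even when the arms have no fixed means. We also show that raising the exploration rate to any power of $\log t$ cannot give logarithmic regret, and that selfish Thompson sampling obeys the same nearly linear lower bound.

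## 1 Introduction

Multi-player bandits model devices that share radio channels without communicating. In the hardest standard version, a device cannot tell a collision from a transmission that failed by chance. Logarithmic regret is achievable in this version (Lugosi and Mehrabian, 2018; Boursier and Perchet, 2019), by protocols with long exploration or signalling phases.

A much simpler approach is *selfish* play, in which each player ignores the others and runs a single-player algorithm. The expected reward of an arm then depends on the other players' choices, so the usual analysis does not apply.

### 1.1 A simple algorithm, a conjecture, and a key observation

Selfish index policies have a known defect: two players with identical statistics can copy each other forever (Besson and Kaufmann, 2018). Trinh and Combes (2021) break this symmetry by adding a Gaussian perturbation of size $1/t$ to each KL-UCB index. Their algorithm outperforms the dedicated protocols in simulations, sometimes by orders of magnitude. They conjecture that it has logarithmic regret and single this out as an important open problem.

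Our starting point comes from a different subject. For combinatorial bandits with set-dependent rewards, Yang et al. (2021, Lemma 1) show that the indices of all unplayed arms stay next to one decreasing level $\rho(t)$. Their argument makes no reference to means. It uses the fact that the product of an arm's count and its index never decreases.

The KL-UCB index has this property too. We use it to *steer* the level along a family of histories that we call a contest.

**Lemma 1 (Dynamics of the indices).** *At round $t$ of a contest, every index of every player is within $O(\log t/t)$ of $\rho(t)=t^{-1/2}$. In all but $O(\sqrt t\log t)$ of the earlier rounds, all players collided on the best arm.*

Section 4.3 gives the full statement and its proof. A collision returns zero with certainty, so only the few other rounds require luck. A contest therefore records about $W$ zeros on the best arm with probability $e^{-\tilde O(\sqrt W)}$. Since all indices are nearly tied, the perturbation can then send the players to distinct inferior arms. They do not return for $e^{\Omega(W)}$ rounds.

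Our **main contributions** are the following.

- We show that Randomized Selfish KL-UCB has regret $T^{1-o(1)}$ for all $K>M\ge2$ and all distinct means in $(0,1)$ (Theorem 2).
- We show that no exploration rate $\alpha(\log t)^p$ with $p\ge1$ gives logarithmic regret (Theorem 6). Larger, polynomially decaying perturbations also fail to restore the conjecture (Theorem 7).
- We prove the nearly linear bound for selfish Thompson sampling (Theorem 8).

## 2 Motivation and Related Work

| Algorithm | Selfish | Expected regret |
|---|---|---|
| Lugosi and Mehrabian (2018); Boursier and Perchet (2019) | ✗ | $O(\log T)$ |
| Unperturbed selfish UCB (Besson and Kaufmann, 2018; Boursier and Perchet, 2019) | ✓ | can be $\Omega(T)$ |
| Randomized Selfish KL-UCB (Trinh and Combes, 2021) | ✓ | conjectured $O(\log T)$ |
| Randomized Selfish KL-UCB (**this paper**) | ✓ | $T^{1-o(1)}$ |
| Selfish Thompson sampling (**this paper**) | ✓ | $T^{1-o(1)}$ |

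*Table 1: Dependence on $T$ for a fixed instance without collision sensing.*

**Selfish Play.** Bonnefoi et al. (2017) evaluated selfish UCB and Thompson sampling in wireless networks. Besson and Kaufmann (2018) identified the failure caused by identical statistics, and Boursier and Perchet (2019) analyzed it for the UCB index. This is the closest earlier negative result. It needs the players to stay synchronized forever, which the perturbation is designed to prevent. In our construction the players separate after $O(\log T)$ rounds, and almost all the regret comes afterwards.

**Fragility of Index Policies.** A single learner that underestimates the best arm can take exponentially long to recover. This produces heavy regret tails and sensitivity to misspecification (Audibert et al., 2009; Fan and Glynn, 2021). We use the same slow recovery. For a single learner, however, $W$ consecutive zeros have probability $e^{-\Theta(W)}$, and KL-UCB is calibrated against that rate. The new point is that the players produce these zeros for one another at a much smaller cost in probability.

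**UCB without Fixed Means.** The common level, and the use of count times index to track it, are due to Yang et al. (2021). They treat one learner with an unperturbed Hoeffding index and a fixed exploration rate, and derive regret upper bounds. We adapt their argument to interacting learners with perturbed KL indices and a growing exploration rate.

## 3 Problem Setup and the Conjecture

### 3.1 Notations and Definitions

There are $M\ge2$ players and $K>M$ arms, with means $1>\mu_1>\dots>\mu_K>0$. In round $t$, arm $k$ draws an independent $X_k(t)\sim\mathrm{Bernoulli}(\mu_k)$. A player who is alone on arm $k$ receives $X_k(t)$. A player who shares its arm receives $0$. If $\mathcal O_t$ is the set of arms pulled by exactly one player, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{k=1}^M\mu_k-\sum_{k\in\mathcal O_t}\mu_k\Big).$$
Every summand is nonnegative.

Before round $t$, player $m$ has seen $s_{m,k}(t)$ ones and $z_{m,k}(t)$ zeros on arm $k$. Write $N_{m,k}=s_{m,k}+z_{m,k}$. We omit $m$ and $t$ when they are clear. Put
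$$\eta=\tfrac1{10}\min\Big\{\mu_K,\ \min_{k<K}(\mu_k-\mu_{k+1})\Big\},\qquad q=\prod_{k=1}^K\min\{\mu_k,1-\mu_k\}.$$
Constants, and the meaning of "large", may depend on the instance and on the algorithm's parameters. They never depend on time.

### 3.2 The Conjecture

**Conjecture** (Trinh and Combes, 2021, Section 2.5). *Randomized Selfish KL-UCB has logarithmic regret.*

### 3.3 An Illustrative Example

This subsection gives intuition only. Suppose two players compete for arm 1, and their pulls of other arms happen to return zero.

If the common level at time $t$ is $\rho$, each player has tried the other arms about $(\log t)/\rho$ times. It also needs about $\rho t$ rewards on arm 1 to hold that index at $\rho$. It can earn these rewards only while its rival is away. Up to logarithms, the two counts balance at $\rho=t^{-1/2}$. Thus roughly $\sqrt t$ lucky outcomes sustain $t$ collisions.

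## 4 Algorithm and Regret Analysis

### 4.1 Algorithm

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $N=s+z>0$, the KL-UCB index (Garivier and Cappé, 2011) is
$$U(s,z,f)=\max\{u\in[0,1]:N\,\mathrm{kl}(s/N,u)\le f\}.$$
An unplayed arm has index 1.

> **Algorithm 1: Randomized Selfish KL-UCB, for player $m$.** In each round $t$:
> 1. Compute $U_{m,k}(t)=U(s_{m,k}(t),z_{m,k}(t),f(t))$ for every arm $k$.
> 2. Draw independent standard Gaussians $Z_{m,k}(t)$.
> 3. Pull the arm maximizing $U_{m,k}(t)+t^{-\gamma}Z_{m,k}(t)$, and record the reward.

We allow $f(t)=\alpha(\log t)^p+c\log\log t$ with $\alpha>0$, $p\ge1$ and $c\ge0$. The first few values of $f$ may be any nonnegative numbers. The conjecture concerns $\alpha=p=\gamma=1$.

### 4.2 Regret Bound

**Theorem 2 (Nearly linear regret).** *Let $1/2<\gamma\le1$. For every instance of Section 3.1 there is a constant $C$ such that, for all large $T$, Algorithm 1 satisfies*
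$$R(T)\ge T\exp\big(-C(\log T)^{p/2}(\log\log T)^{2p}\big).$$
*In particular, $R(T)=T^{1-o(1)}$ whenever $p<2$, and the conjecture is false.*

The constant is large and the responsible event is rare, so the theorem is compatible with the reported simulations. It concerns expected regret and does not determine the almost-sure behavior.

### 4.3 Proof

For large $t$, the function $f$ satisfies $f(t)\le f(t+1)\le(1+1/t)f(t)$ and $f(t)^2\ge\log t$. Define
$$\rho(t)=t^{-1/2},\qquad w(t)=f(t)t^{-\gamma},\qquad n(t)=f(t)\sqrt t,\qquad D(t)=\frac{n(t)w(t)}{\rho(t)}=f(t)^2t^{1-\gamma}.$$
Here $\rho$ is the level and $w$ is its tolerance. Likewise, $n$ is the target count of an inferior arm and $D$ is its tolerance. We have $D/n=w/\rho\to0$, and $D$ increases to infinity.

Write $V=NU$ and $G=V-s$. Lemma 9 in Appendix A shows that $G$ is nondecreasing in $(s,z,f)$. Hence **$V$ never decreases, and each reward raises it by at least 1.**

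**Lemma 3 (Start).** *For every large $t_0$ there is a history of $t_0-1$ rounds, of positive probability, after which every player has*
$$\sqrt{t_0}\le V_1\le\sqrt{t_0}+2,\qquad s_j=0,\quad N_j=\lceil n(t_0)\rceil\quad(j\ge2).$$

Fix a large $t_0$ and such a history. Round $t\ge t_0$ is the *turn* of the player $m\equiv t\pmod M$. It is a *gift round* if $V_{m,1}(t)<\sqrt t$, and an *ordinary round* otherwise. A **contest** is a continuation of the history with two properties:

- In a gift round, player $m$ pulls arm 1 and receives 1. All other players pull arm 2 and receive 0.
- In an ordinary round, all $MK$ Gaussians have absolute value at most $2f(t)$, and every player receives 0.

A contest is an event in an unmodified run of Algorithm 1.

**Lemma 1 (Full statement).** *Along a contest, for every $t\ge t_0$ and every player,*
$$\sqrt t-1\le V_1(t)\le\sqrt t+2, \tag{1}$$
$$s_j(t)=0,\qquad |N_j(t)-n(t)|\le11K^2D(t)\qquad(j\ge2). \tag{2}$$
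*Consequently, $|U_k(t)-\rho(t)|\le23K^2w(t)$ for every arm $k$.*

*Proof.* We first derive consequences of (1) and (2) at time $t$. They give $N_j\le2n$ for $j\ge2$, so $t-2Kn\le N_1\le t$. Dividing (1) by $N_1$ yields
$$|U_1-\rho|\le4Kf/t\le4Kw. \tag{3}$$
Lemma 9(b) gives
$$G_1\le\sqrt{2V_1f}\le\sqrt t/8,\qquad s_1\ge\sqrt t/2,\qquad z_1\ge t/2. \tag{4}$$
For $j\ge2$ we have $U_j=1-e^{-x}$ with $x=f/N_j$. By (2), $|x-\rho|\le22K^2w$. Also $0\le x-U_j\le x^2/2\le w$. Together with (3), this proves the last assertion.

We now prove (1) and (2) by induction. They hold at $t_0$. Suppose they hold up to time $t$ for all players.

*Step 1: the best arm.* If the player receives the gift in round $t$, apply Lemma 9(a) with $\lambda=1+2/\sqrt t$. By (4),
$$V_1(t+1)\le V_1(t)+1+2G_1/\sqrt t\le\sqrt t+2.$$
Otherwise, apply it with $\lambda=1+2/t$ to get
$$V_1(t+1)-V_1(t)\le2G_1/t\le\sqrt{t+1}-\sqrt t.$$
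This proves the upper bound in (1).

After the player's turn in a round $\tau$, we have $V_1(\tau+1)\ge\sqrt\tau$. Turns are $M$ rounds apart, $V_1(t_0)\ge\sqrt{t_0}$, and $V_1$ never decreases. Hence $V_1(t+1)\ge\sqrt{t+1-M}\ge\sqrt{t+1}-1$.

Each gift raises its recipient's $V_1$ by at least 1. So for $t_0\le\tau\le t$,
$$\#\{\text{gift rounds in }[\tau,t]\}\le M(\sqrt{t+1}-\sqrt\tau+3). \tag{5}$$

*Step 2: no arm falls far below the level.* Suppose arm $j\ge2$ is pulled in an ordinary round. Perturbations are at most $2w$ in absolute value, so (3) gives
$$f/N_j\ge U_j\ge U_1-4w\ge\rho-8Kw.$$
Therefore $N_j\le n+16KD$ at that round. Let $\tau\le t$ be the last such round, or $t_0$ if there is none. All later pulls of $j$ occur in gift rounds. Since $f\ge M$, (5) implies
$$N_j(t+1)\le n(\tau)+16KD(\tau)+1+M(\sqrt{t+1}-\sqrt\tau+3)\le n(t+1)+17KD(t+1).$$
This gives the upper bound in (2), because $K\ge3$.

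*Step 3: no arm rises far above the level.* Let $\Phi=\sum_{j\ge2}(n-N_j)_+$, so that $\Phi(t_0)=0$. The increments of $n$ tend to zero, so the growth of $n$ adds at most $1/2$ to $\Phi$ per round.

Consider an ordinary round with $\Phi>10K^2D$. Some arm $j\ge2$ has $N_j\le n-10KD$, and hence
$$U_j\ge1-e^{-(\rho+10Kw)}\ge\rho+9Kw.$$
The pulled arm $i$ thus has $U_i\ge\rho+5Kw$. By (3), $i\ne1$. Then $f/N_i\ge\rho+5Kw$, which implies $N_i\le n-1$. So $\Phi$ falls by at least $1/2$ in this round.

Let $\tau\le t+1$ be the last time with $\Phi(\tau)\le10K^2D(\tau)$, and put $\ell=t+1-\tau$. By (5), at most $\ell/2+3M$ rounds in $[\tau,t]$ are gifts. Those rounds and round $\tau$ each raise $\Phi$ by at most $1/2$. All other rounds in $[\tau,t]$ lower it by at least $1/2$. Therefore
$$\Phi(t+1)\le\Phi(\tau)+3M+1\le11K^2D(t+1).$$
Finally, $s_j=0$ holds by the definition of a contest. This completes the induction. ∎

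Call arm $m+1$ the *home* of player $m$. A history of $W+L-1$ rounds, with $\sqrt W\le L\le W$, is a **trap of depth $W$** if every player $m$ has pulled every arm and
$$N_{m,1}\ge W/2,\qquad s_{m,1}\le2\sqrt W,\qquad s_{m,m+1}=L,\qquad z_{m,m+1}\le\eta L,$$
with $s_{m,k}=0$ for all other arms $k$.

Lemma 1 shows that only $\tilde O(\sqrt W)$ rounds need luck to reach a trap.

**Lemma 4 (Reaching a trap).** *For all large $W$ and $L=\lceil2n(W)/\eta\rceil$, the first $W+L-1$ rounds form a trap with probability at least $\exp(-C\sqrt W f(W)^2)$.*

The next lemma applies to any rule in which each player pulls an arm with the highest score $I_{m,k}(t)$.

**Lemma 5 (Staying in a trap).** *Let $g$ be eventually nondecreasing, unbounded, and at most polylogarithmic. Suppose that for large $t$, every $m,k$, and any history with $N_{m,k}(t)\ge1$,*
$$\Big|I_{m,k}(t)-\frac{s_{m,k}(t)}{N_{m,k}(t)}\Big|\le\eta+\sqrt{\frac{g(t)}{N_{m,k}(t)}} \tag{6}$$
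*with conditional probability at least $1-2/t^2$. Let $W$ be large and $g(T)\le\eta^2W/3$. Then, given a trap of depth $W$, with probability at least $1/2$ no player pulls arm 1 in rounds $W+L,\dots,T$.*

Lemmas 3–5 are proved in Appendix B.

*Proof of Theorem 2.* Algorithm 1 satisfies (6) with $g=f$, by Lemma 9(b) and the Gaussian tail bound. Take $W=\lceil3f(T)/\eta^2\rceil$. A round in which nobody pulls arm 1 costs at least $\mu_1-\mu_{M+1}$. Lemmas 4 and 5 therefore give
$$R(T)\ge\tfrac12(\mu_1-\mu_{M+1})(T-2W)\exp(-C\sqrt Wf(W)^2).$$
The theorem follows from $W=O((\log T)^p)$ and $f(W)=O((\log\log T)^p)$. ∎

## 5 Regret Lower Bounds for Other Tunings

Two natural repairs are to explore more and to perturb more. We treat them in turn, with proofs in Appendix C.

**Theorem 6 (More exploration).** *Let $1/2<\gamma\le1$. For every $\alpha>0$, $p\ge1$, $c\ge0$ and every instance of Section 3.1, Algorithm 1 has $R(T)=\Omega(\log^2T)$.*

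When $\gamma\le1/2$, the perturbation is at least as large as the level, and Lemma 1 no longer applies. A finite version of the synchronization found by Besson and Kaufmann (2018) still gives polynomial regret when the means are high.

**Theorem 7 (Larger perturbations).** *Let $p=1$, and fix $\alpha,c,K,M$ and $\gamma,\delta>0$. If $\mu_K$ is sufficiently close to 1, then $R(T)\ge T^{1-\delta}$ for all large $T$.*

## 6 Beyond KL-UCB

In selfish Thompson sampling, player $m$ draws independent scores $\theta_{m,k}\sim\mathrm{Beta}(s_{m,k}+1,z_{m,k}+1)$ and pulls the arm with the largest score. The same level $t^{-1/2}$ leads this algorithm into a trap.

**Theorem 8.** *For every instance of Section 3.1 there is a constant $C$ such that, for all large $T$, selfish Thompson sampling has*
$$R(T)\ge T\exp\big(-C\sqrt{\log T}(\log\log T)^2\big).$$

*Proof.* We use the standard identity
$$\mathbb P(\theta>x)=\mathbb P(\mathrm{Bin}(N+1,x)\le s),\qquad \theta\sim\mathrm{Beta}(s+1,z+1).$$
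With Hoeffding's inequality, it gives $\mathbb P(|\theta-s/N|>x)\le2e^{-2Nx^2}$. So (6) holds with $g(t)=\log t$.

Fix a large $i_0$ and consider the following history. For each $i\ge i_0$, the block of rounds $[i^2,(i+1)^2)$ starts with one gift round for each player, with the actions and rewards described in Section 4.3. Next, for each $j\ge2$, all players pull arm $j$ together $\lceil20\log i\rceil$ times. In every other round, including those before $i_0^2$, all players pull arm 1. Along this history, each player has
$$s_1\sim\sqrt t,\qquad N_1\sim t,\qquad s_j=0,\quad N_j\sim10\sqrt t\log t\quad(j\ge2).$$

For large $t$, the identity and the multiplicative Chernoff bound give $\mathbb P(\theta_1\notin[\rho/2,2\rho])\le t^{-2}$. For $j\ge2$ we have $\mathbb P(\theta_j>x)=(1-x)^{N_j+1}$, so
$$\mathbb P(\theta_j>\rho/2)\le t^{-2},\qquad \mathbb P(\theta_j>2\rho)\ge t^{-21}.$$
A player thus pulls arm 1 with probability at least $1-K/t^2$, and any specified arm with probability at least $t^{-22}$.

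The finitely many early rounds, and the rounds in which everyone pulls arm 1, together contribute at least a constant factor to the probability. There are $O(\sqrt W\log W)$ other rounds before round $W$. Each contributes at least $qW^{-22M}$.

Starting in round $W$, let every player pull its home and receive 1 for $L=\lceil11\sqrt W\log W/\eta\rceil$ rounds. Rewards make the home score stochastically larger and leave the other score distributions unchanged. Each of these rounds therefore also has probability at least $qW^{-22M}$.

The result is a trap, reached with probability $\exp(-O(\sqrt W\log^2W))$. Take $W=\lceil3\log T/\eta^2\rceil$ and conclude with Lemma 5, as in the proof of Theorem 2. ∎

## Appendix A. Technical Results

**Lemma 9 (Properties of the index).** *Regard $U$, $V=NU$ and $G=V-s$ as functions of real $s,z,f\ge0$ with $N=s+z>0$.*

*(a) If $(s',z',f')\le\lambda(s,z,f)$ coordinatewise, then $G(s',z',f')\le\lambda G(s,z,f)$. In particular, $G$ is nondecreasing in each argument.*

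*(b) $0\le G\le\min\{\sqrt{2Vf},\sqrt{Nf/2}\}$.*

*(c) $U(0,z,f)=1-e^{-f/z}$, and $U(s+1,z,f)\ge U(s,z,f)+\dfrac{1-U(s,z,f)}{N+1}$.*

*Proof.* The number $V$ is the largest $x\in[s,N]$ satisfying
$$s\log\frac sx+z\log\frac z{s+z-x}\le f.$$
For $a,b\ge0$, replacing $(s,z,x)$ by $(s+a,z+b,x+a)$ does not increase the left side, by the log-sum inequality. Increasing $f$ relaxes the constraint. Hence $G$ is nondecreasing. It is also homogeneous of degree one, which proves (a).

For $u\ge v$,
$$\mathrm{kl}(v,u)=\int_v^u\frac{y-v}{y(1-y)}\,dy\ge\max\Big\{\frac{(u-v)^2}{2u},\ 2(u-v)^2\Big\}.$$
This proves (b). Part (c) follows from $\mathrm{kl}(0,u)=-\log(1-u)$ and $V(s+1,z,f)\ge V(s,z,f)+1$. ∎

**Lemma 10.** *Let $Y_1,Y_2,\dots$ be i.i.d. $\mathrm{Bernoulli}(\mu)$, and let $\xi>0$. The probability that $|\sum_{i\le r}Y_i-r\mu|>\xi r+b$ for some $r$ tends to zero as $b\to\infty$.*

*Proof.* By Hoeffding's inequality, the probability is at most $2e^{-4\xi b}\sum_{r\ge1}e^{-2\xi^2r}$. ∎

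We apply Lemma 10 to a player's successive collision-free pulls of an arm. Their rewards form an initial segment of an i.i.d. sequence, because $X_k(t)$ is independent of the past and of the choices in round $t$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

Set $N_j=\lceil n(t_0)\rceil$ for $j\ge2$, and $N_1=t_0-1-\sum_{j\ge2}N_j$. Write $f=f(t_0)$. Let $s$ be the least integer with $V(s,N_1-s,f)\ge\sqrt{t_0}$. Since $V\ge s$, we have $s\le\lceil\sqrt{t_0}\rceil$. Lemma 9(b) gives $s\ge(1-o(1))\sqrt{t_0}$.

Let $V'$ and $G'$ be the values at $(s-1,N_1-s+1,f)$. Then $V'<\sqrt{t_0}$ and $G'\le\sqrt{2V'f}\le s-1$. Lemma 9(a) with $\lambda=s/(s-1)$ gives
$$V(s,N_1-s,f)\le V'+1+\frac{G'}{s-1}\le\sqrt{t_0}+2.$$

To realize these counts, give each player $s$ rounds in which it receives 1 on arm 1 while all others receive 0 on arm 2. Each player uses $(M-1)s\le N_2$ pulls of arm 2 in this way. Fill the remaining counts with rounds in which all players pull the same arm. This history has positive probability, because Gaussians have full support and all means lie in $(0,1)$. ∎

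### B.2 Proof of Lemma 4

By Lemma 1, any two indices of a player in a contest differ by at most $46K^2f(t)t^{-\gamma}$. The player therefore pulls a specified arm if that arm's Gaussian exceeds $46K^2f(t)$ and its other Gaussians are negative. Thus
$$\mathbb P(\text{any specified joint action}\mid\text{past})\ge e^{-Cf(t)^2}. \tag{7}$$

*The contest.* Reveal each round in two steps: first the Gaussians, then the variables $X_k(t)$. Consider the process in which each step is conditioned to comply with the contest. The probability of a contest through round $W-1$ is the expectation, under this process, of the product of the conditional probabilities of compliance. It suffices to bound that product along every compliant path. Its factors are as follows.

- The starting history contributes a positive constant.
- The Gaussians in ordinary rounds contribute at least $\prod_{t\ge t_0}(1-2MK/t^2)>0$.
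- There are $O(\sqrt W)$ gift rounds, by (5). By (7), their Gaussians contribute $\exp(-O(\sqrt Wf(W)^2))$.
- When everyone pulls arm 1, the rewards comply with certainty. By (2), there are at most $2MKn(W)$ other rounds. In each, the rewards comply with probability at least $q$.

The product is at least $\exp(-O(\sqrt Wf(W)^2))$.

*The separation.* In round $W$, every player pulls its home and receives 1 with probability at least $qe^{-Cf(W)^2}$, by (7). Suppose this continues in rounds $W,\dots,t-1$, where $W<t<W+L$. Lemmas 1 and 9(c) show that each home index in round $t$ is at least
$$\rho(W)-23K^2w(W)+\frac1{3n(W)}.$$
By Lemma 9(a), each other index has grown since round $W$ by a factor of at most $f(t)/f(W)\le1+L/W$. It is therefore at most $\rho(W)+O(w(W))$.

Since $\gamma>1/2$, we have $w(W)n(W)\to0$. So the home index leads by more than $2W^{-\gamma}$, and everyone stays home if all Gaussians lie in $[-1,1]$. Each remaining round thus repeats the desired actions and rewards with probability bounded below by a constant. These rounds contribute $e^{-O(L)}$, where $L=O(\sqrt Wf(W))$.

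By (1) and (2), the resulting history is a trap. ∎

### B.3 Proof of Lemma 5

Put $t_1=W+L$. By Lemma 10 and a union bound, there is a constant $b$ such that, for large $W$, the following hold together with probability at least $1/2$:

- Inequality (6) holds for all players, all arms and all $t\ge t_1$.
- For all $m,k,r$, the first $r$ collision-free pulls of arm $k$ by player $m$ from round $t_1$ on have total reward within $\eta r+b$ of $r\mu_k$.

Work on this event. Let $A_m(t)$ count the rounds in $[t_1,t)$ in which player $m$ is away from home. Define $C_0=0$ and $C_m=K\eta^{-2}(2+C_{m-1})$. We prove by induction on $t\le T+1$ that $A_m(t)\le C_mg(t)$ for all $m$, and that arm 1 is not pulled in $[t_1,t)$. Both claims hold at $t_1$. Suppose they hold up to some $t\le T$.

*The home score stays high.* Fix a player $m$, with home $h=m+1$. Since $L\ge\sqrt{t_1/2}$,
$$N_h\ge L+(t-t_1)-A_m(t)\ge\sqrt{t/2}-C_Mg(t).$$
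A collision at this home requires another player to be away from its own. So the number $\kappa$ of such collisions since $t_1$ is at most $MC_Mg(t)$. For large $W$, it follows that $\kappa+b\le\eta N_h$ and $g(t)\le\eta^2N_h$.

Let $r$ be the number of collision-free home pulls since $t_1$. Then $L+r\ge N_h-\eta L-\kappa$, and
$$s_h\ge L+(\mu_h-\eta)r-b\ge(\mu_h-\eta)N_h-\eta L-\kappa-b\ge(\mu_h-3\eta)N_h.$$
By (6), the home score is at least $\mu_h-5\eta$.

*Other arms are rarely pulled.* If player $m$ pulls $k\ne h$ in round $t$, then (6) forces
$$N_k\le g(t)/\eta^2\qquad\text{or}\qquad s_k\ge(\mu_h-7\eta)N_k. \tag{8}$$
There are three cases.

- If $k=1$, then $N_1\ge W/2>g(t)/\eta^2$ and $s_1\le2\sqrt W<3\eta N_1$. Both alternatives fail, so arm 1 is not pulled.
- If $k>h$, then $s_k\le(\mu_h-9\eta)N_k+b$. The second alternative implies $N_k\le b/\eta$.
- If $1<k<h$, then $k$ is the home of player $k-1<m$. Player $m$ earns a reward there only while that player is away, so $s_k\le A_{k-1}(t)$. The second alternative implies $N_k\le C_{m-1}g(t)/\eta$.

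Apply these bounds at the last pull in $[t_1,t]$ of each arm $k\ne h$. Since $g(t)\ge1+b$ for large $W$,
$$A_m(t+1)\le K\Big(1+\frac{g(t)}{\eta^2}+\frac b\eta+\frac{C_{m-1}g(t)}\eta\Big)\le C_mg(t).$$
This completes the induction. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 6

Theorem 2 covers $p<2$. It remains to show that $R(T)=\Omega(f(T))$.

Fix a player and let $\xi=(1-\mu_1)/5$. For a suitable constant $b$ and large $T$, two things hold together with probability at least $1/2$. First, $s_k\le(\mu_1+\xi)N_k+b$ for all arms at all times. Second, all perturbations in rounds $[T/2,T]$ have absolute value at most $\xi$.

On this event, suppose the player pulls arm $K$ at most $f(T/2)/\log(1/\xi)$ times by round $T$. Lemma 9(c) then gives $U_K\ge1-\xi$ throughout $[T/2,T]$. Every arm pulled in that interval has index at least $1-3\xi=\mu_1+2\xi$. By Lemma 9(b), such an arm is either unplayed or satisfies
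$$\xi\le b/N_k+\sqrt{f(T)/N_k}.$$
Its count is therefore $O(f(T))$. This allows only $O(f(T))$ pulls in $[T/2,T]$, a contradiction.

So arm $K$ is pulled $\Omega(f(T))$ times. Each such round costs at least $\mu_M-\mu_K$. ∎

### C.2 Proof of Theorem 7

Let $\varepsilon=1-\mu_K<1/20$ and $J=\lceil f(T)/\log(1/(5\varepsilon))\rceil$. Consider the history in which all players cycle through the arms together $J$ times, and then pull their homes and receive 1 for $3J$ rounds.

By Lemma 9(c), the prescribed arm always has a maximal index. Each player therefore chooses it with probability at least $1/K$. The history has probability at least $(2K)^{-M(K+3)J}$.

For large $T$, with conditional probability at least $1/2$, all later perturbations have absolute value below $\varepsilon$, and each player's next $r$ collision-free home pulls contain at most $2\varepsilon r+J$ zeros, for every $r$. If everyone has stayed home for $r$ further rounds, each home index is then at least
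$$1-2\varepsilon-\frac{2J}{4J+r}.$$

- For $r\le2J/\varepsilon$, this is at least $2/5$. Every other index is at most $f(t)/J=o(1)$, because $t=O(J)$.
- For $r>2J/\varepsilon$, this is at least $1-3\varepsilon$. Every other index is at most $1-e^{-f(T)/J}\le1-5\varepsilon$.

By induction, everyone stays home through round $T$. Hence
$$R(T)\ge T^{1-\beta-o(1)},\qquad \beta=\frac{\alpha M(K+3)\log(2K)}{\log(1/(5\varepsilon))}.$$
For sufficiently small $\varepsilon$, we have $\beta<\delta$. ∎
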